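# A short proof of the Pu–Zhang local convergence theorem for inexact generalized Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pu and Zhang proved three local convergence results for an inexact generalized Newton method at a stationary point of a second order C-differentiable function. When the Newton matrices have bounded inverses and the forcing terms are bounded away from one, convergence is linear under a diameter condition on the forcing terms, linear under uniform C-differentiability, and of order $\rho$ under differentiability of degree $\rho$ with forcing terms $O(\|g_k\|^{\rho-1})$. We derive all three from one inequality and one induction, and improve the contraction factor in the second. In the first, as in the original proof, the radius of convergence depends on the index from which the asymptotic hypotheses take effect. An example shows that this dependence is necessary.

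*AMS classification:* 90C30

*Keywords:* Inexact Newton method; C-differentiability; Forcing term; Local convergence

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be differentiable, with gradient $g$. An inexact Newton method for the problem

$$\min f(x),\qquad x\in\mathbb R^n,$$

moves from $x_k$ to $x_k+s_k$, where $s_k$ solves $\nabla^2f(x_k)s=-g(x_k)$ up to a relative residual $\eta_k$, called the forcing term. For smooth problems, Dembo, Eisenstat and Steihaug [1] showed that $\eta_k\le\eta_{\max}<1$ gives local linear convergence to a nondegenerate stationary point $x_*$, in the norm $\|\nabla^2f(x_*)\,\cdot\,\|$. Martínez and Qi [3] treated semismooth equations with sufficiently small forcing terms; see also [2, Chapter 7].

Pu and Zhang [6] replaced the Hessian by a matrix $V_k\in T(x_k)$, where $T$ is a C-differential operator of $g$ in the sense of Qi [7]. We use the Euclidean norm and its operator norm, and write $B_\delta$ for the closed ball of radius $\delta$ about $x_*$.

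**Definition 1.1** ([6, 7]). The function $f$ is *second order C-differentiable* at $x_*$ with operator $T$ if $T(x)$ is a nonempty compact set of $n\times n$ matrices for $x$ near $x_*$, $T$ is upper semicontinuous at $x_*$, and

$$\sup_{V\in T(x)}\|g(x)-g(x_*)-V(x-x_*)\|=o(\|x-x_*\|).\tag{1}$$

It has *degree* $\rho>1$ if the left side is $O(\|x-x_*\|^\rho)$.

The main result of [6] concerns such a function with $g(x_*)=0$ and $\eta_k\le\eta_{\max}<1$. It gives local convergence in three cases.

1. Convergence is linear if $\|V_k^{-1}\|\le M$ and eventually $\eta_k(1+MM_1)\le\eta_{\max}$, where $M_1$ is the diameter of the set of accumulation points of $\{V_k\}$ [6, Theorem 4.4]. The radius here depends on an index, as explained after Theorem 3.3.
2. Convergence is linear if $f$ is uniformly C2-convex and uniformly second order C-differentiable at $x_*$ [6, Theorem 4.5].
3. Convergence has order $\rho$ if $f$ is uniformly C2-convex and has degree $\rho$ at $x_*$, and $\eta_k\le M_2\|g(x_k)\|^{\rho-1}$ [6, Theorem 4.6].

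In [6] these are proved separately, after two preparatory lemmas. Each case has its own measure of the error and its own inductive argument. The second also needs a bound on the step, a contraction estimate for the gradient norm, and a conversion back to the error. We know of no other proofs of the first two cases in this generality.

We show that all three hypotheses imply one condition: near $x_*$, the product $\eta_k\|V_kV_{k-1}^{-1}\|$ eventually stays below a constant less than one. Convergence therefore has to be proved only once. The observation that removes the separate argument for the second case is that uniform differentiability forces the matrices attached to points near $x_*$, other than $x_*$ itself, to be close to one another.

Several ingredients are borrowed. The error identity (7) and the use of a weighted norm are standard [1]. The weight $V_{k-1}$, the triangle inequalities in (9), and the device of shrinking the radius to absorb finitely many steps occur in the proof of [6, Theorem 4.4]. Bounds on a forcing term times a condition number appear in Morini [4]. The final estimate of order $\rho$ is the usual one [1, 2]. No result of these works is assumed below. We do not treat the line search method of [6, Section 5].

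Section 2 contains the facts needed about $T$, Section 3 the convergence proofs, and Section 4 the example.

## 2. Second order C-differential operators

From now on $f$ is second order C-differentiable at $x_*$ with operator $T$, and $g(x_*)=0$. Compactness of $T(x_*)$, upper semicontinuity and (1) give a neighborhood $U_0$ of $x_*$ and $L\ge1$ such that

$$\|V\|\le L,\qquad \|g(x)\|\le L\|x-x_*\|\qquad(x\in U_0,\ V\in T(x)).\tag{2}$$

We also note that, for any matrix $V$ and any invertible $W$,

$$\|VW^{-1}\|=\|I+(V-W)W^{-1}\|\le1+\|V-W\|\,\|W^{-1}\|.\tag{3}$$

**Definition 2.1** ([6]). The function $f$ is *uniformly C2-convex* at $x_*$ if there is $\mu>0$ with $y^{\mathrm T}Vy\ge\mu\|y\|^2$ for all $y$ and all $V\in T(x_*)$. It is *uniformly second order C-differentiable* at $x_*$ if for each $\varepsilon>0$ there is $\delta>0$ such that

$$\|g(x)-g(y)-V(x-y)\|\le\varepsilon\|x-y\|\qquad(x,y\in B_\delta,\ x\ne x_*,\ V\in T(x)).\tag{4}$$

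Under uniform C2-convexity, upper semicontinuity gives $y^{\mathrm T}Vy\ge\frac{\mu}{2}\|y\|^2$, and hence $\|V^{-1}\|\le2/\mu$, for all $V\in T(x)$ with $x$ near $x_*$.

**Proposition 2.2.** *If (4) holds, then $\|V-W\|\le6\varepsilon$ whenever $V\in T(x)$, $W\in T(x')$ and $x,x'\in B_\delta\setminus\{x_*\}$.*

**Proof.** Let $\|h\|=\delta$. Apply (4) with $y=x_*$ and with $y=x_*+h$, and subtract the two remainders:

$$\|g(x_*+h)-g(x_*)-Vh\|\le\varepsilon\delta+2\varepsilon\delta.$$

The same bound holds for $W$, so $\|(V-W)h\|\le6\varepsilon\|h\|$. □

## 3. The algorithm and its convergence

Fix $0\le\eta_{\max}<t<1$, and write $g_k=g(x_k)$.

**Algorithm 3.1** ([6, Algorithm 4.1]).

*Step 0.* Choose $x_0$ and set $k=0$.

*Step 1.* Take $V_k\in T(x_k)$ and $\eta_k\in[0,\eta_{\max}]$, and find $s_k$ with

$$V_ks_k=-g_k+r_k,\qquad\|r_k\|\le\eta_k\|g_k\|.\tag{5}$$

*Step 2.* Stop if $g_k=0$. Otherwise set $x_{k+1}=x_k+s_k$, increase $k$ by one, and return to Step 1.

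A run that stops at $k$ has $r_k=0$. We regard it as infinite, with $x_j=x_k$, $V_j=V_k$, $s_j=r_j=0$ and $\eta_j=0$ for all $j\ge k$. We also put $x_{-1}=x_0$ and $V_{-1}=V_0$. In terms of

$$e_k=x_k-x_*,\qquad w_k=V_ke_k-g_k,\tag{6}$$

the equation in (5) reads

$$V_ke_{k+1}=r_k+w_k.\tag{7}$$

**Lemma 3.2.** *Fix a neighborhood $U$ of $x_*$, numbers $M\ge1$ and $\eta_{\max}\le\theta<\tau<1$, and an integer $K\ge0$. There is $\delta>0$ with the following property. Suppose that a run starts in $B_\delta$ and that, whenever $x_0,\dots,x_k\in U$,*

$$\|V_k^{-1}\|\le M,\qquad\text{and}\qquad\eta_k\|V_kV_{k-1}^{-1}\|\le\theta\ \text{ if }k\ge K.$$

*Then the run stays in $U$, $x_k\to x_*$, and*

$$\|V_ke_{k+1}\|\le\tau\|V_{k-1}e_k\|\qquad(k\ge K).\tag{8}$$

**Proof.** By (1), choose $B_\sigma\subset U\cap U_0$ so that $x_k\in B_\sigma$ implies $\|w_k\|\le(\tau-\theta)\|e_k\|/(2M)$. Put $C=LM$, $\delta=\sigma/C^{K+1}$ and $z_k=V_{k-1}e_k$.

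Suppose $x_0,\dots,x_k\in B_\sigma$. Since $e_k=V_{k-1}^{-1}z_k$, relations (5)–(7) give

$$\|z_{k+1}\|\le\eta_k\|g_k\|+\|w_k\|\le\eta_k\|V_ke_k\|+2\|w_k\|\le\bigl(\eta_k\|V_kV_{k-1}^{-1}\|+\tau-\theta\bigr)\|z_k\|.\tag{9}$$

The factor in parentheses is at most $\theta C+1-\theta\le C$, and it is at most $\tau$ if $k\ge K$. The same holds at each earlier index, so

$$\|e_{k+1}\|\le M\|z_{k+1}\|\le MC^K\|z_0\|\le C^{K+1}\delta=\sigma.$$

By induction the run stays in $B_\sigma$. Thus (9) holds for all $k$, which gives (8) and $\|e_k\|\le M\|z_k\|\to0$. □

We now check the hypothesis of the lemma in each of the three cases.

**Theorem 3.3** ([6, Theorem 4.4]). *Fix $M\ge1$. There are positive radii $\delta_0,\delta_1,\dots$, independent of the run, for which the following holds. Suppose that $\|V_k^{-1}\|\le M$ for all $k$, that the set $S$ of accumulation points of $\{V_k\}$ has diameter $M_1$, and that*

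$$\eta_k(1+MM_1)\le\eta_{\max}\tag{10}$$

*for all large $k$. Then there is an index $K$ such that*

$$\eta_k\|V_kV_{k-1}^{-1}\|\le\frac{\eta_{\max}+t}{2}\qquad\text{whenever }k\ge K\text{ and }x_0,\dots,x_k\in U_0.\tag{11}$$

*If $x_0\in B_{\delta_K}$ for such a $K$, then $x_k\to x_*$ and*

$$\|V_k(x_{k+1}-x_*)\|\le t\|V_{k-1}(x_k-x_*)\|\qquad(k\ge K).$$

**Proof.** If there is no such $K$, the whole run lies in $U_0$ and the inequality in (11) fails for infinitely many $k$. By (2), along a subsequence of these $k$ both $V_k$ and $V_{k-1}$ converge to points of $S$. On this subsequence (3) and (10) give

$$\eta_k\|V_kV_{k-1}^{-1}\|\le\eta_k(1+MM_1)+o(1)\le\eta_{\max}+o(1),$$

a contradiction. Now take $\delta_K$ from Lemma 3.2 with $U=U_0$, $\theta=(\eta_{\max}+t)/2$ and $\tau=t$. □

**Remark.** The statement in [6] asks only that $x_0$ lie in a sufficiently small neighborhood. The radius chosen in its proof depends on an index $K'$ beyond which (10) holds and $\operatorname{dist}(V_k,S)\le(t-\eta_{\max})/(4MM_0)$, where $M_0>1$ is a local bound for $T$. For $k\ge K'+2$ we then have

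$$\|V_k-V_{k-1}\|\le M_1+(t-\eta_{\max})/(2M),$$

so (3) gives (11) with $K=K'+2$. Theorem 3.3 therefore gives the result in the full sense in which [6] proves it. The reading with one radius for all runs is false, as Section 4 shows.

In the other two cases we consider runs that satisfy, for a fixed neighborhood $U_1$ of $x_*$ and a fixed $M\ge1$,

$$\|V_k^{-1}\|\le M\quad\text{whenever }x_k\in U_1.\tag{12}$$

If $f$ is uniformly C2-convex at $x_*$, Section 2 supplies $U_1$ and $M$ for which every run satisfies (12). The condition also covers the variant with bounded $\{V_k^{-1}\}$ noted at the end of [6, Section 4].

**Theorem 3.4** (cf. [6, Theorem 4.5]). *Let $f$ be uniformly second order C-differentiable at $x_*$. There is $\delta>0$ such that every run that satisfies (12) and starts in $B_\delta$ converges to $x_*$, with*

$$\|V_{k+1}(x_{k+1}-x_*)\|\le t\|V_k(x_k-x_*)\|\qquad(k\ge0).\tag{13}$$

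**Proof.** Fix $\tau\in(\eta_{\max},t)$, and then $\gamma>1$ with $\theta:=\gamma\eta_{\max}<\tau$ and $\gamma^2\tau\le t$. Proposition 2.2 with $\varepsilon=(\gamma-1)/(6M)$, together with (3), gives a neighborhood $U\subset U_1$ of $x_*$ such that

$$\|V_iV_j^{-1}\|\le\gamma\qquad\text{whenever }x_i,x_j\in U\setminus\{x_*\}.$$

If $x_k=x_*$ then $\eta_k=0$, and if $x_k\ne x_*$ then no earlier iterate equals $x_*$. Hence Lemma 3.2 applies with $K=0$. Inequality (13) is trivial if $e_{k+1}=0$. Otherwise (8) gives

$$\|V_{k+1}e_{k+1}\|\le\gamma\|V_ke_{k+1}\|\le\gamma\tau\|V_{k-1}e_k\|\le\gamma^2\tau\|V_ke_k\|.\qquad\square$$

The factor obtained in [6] is $(1+2t)/(2+t)$, which is larger than $t$.

**Theorem 3.5** ([6, Theorem 4.6]). *Let $f$ have degree $\rho>1$ at $x_*$, and fix $M_2\ge0$. There is $\delta>0$ such that every run that satisfies (12), has $\eta_k\le M_2\|g_k\|^{\rho-1}$ for all $k$, and starts in $B_\delta$ converges to $x_*$, with*

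$$\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^\rho).$$

*In particular, the convergence is quadratic if $\rho=2$.*

**Proof.** While the run is in $U_0\cap U_1$, (2) gives

$$\eta_k\|V_kV_{k-1}^{-1}\|\le LMM_2(L\|e_k\|)^{\rho-1}.$$

So Lemma 3.2 applies on a small enough $U$, with $K=0$, $\theta=(\eta_{\max}+t)/2$ and $\tau=t$. Then, by (7),

$$\|e_{k+1}\|\le M\bigl(M_2\|g_k\|^\rho+\|w_k\|\bigr)=O(\|e_k\|^\rho).\qquad\square$$

## 4. An example

The proofs above do not use this section. Its purpose is to show that the radius in Theorem 3.3 must depend on $K$. Let

$$\psi(u)=\begin{cases}u,&u\ge0,\\ 4u,&-1\le u\le0,\\ -2(u+3),&u\le-1,\end{cases}\qquad f(u,v)=\int_0^u\psi(s)\,ds+\int_0^v\psi(s)\,ds.$$

Let $T(u,v)$ consist of the matrices $\operatorname{diag}(p,q)$, where $p$ and $q$ are one-sided derivatives of $\psi$ at $u$ and $v$ respectively. For $x$ near $x_*=0$ we have $T(x)\subset T(0)$ and $g(x)=Vx$ for every $V\in T(x)$. Thus $f$ is second order C-differentiable at $0$. All these matrices satisfy $\|V^{-1}\|\le1$, so any $M\ge1$ is admissible.

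Take $\eta_k=\eta_{\max}=1/2$. At $(-a,0)$ with $0<a<1$, the choice $V_k=\operatorname{diag}(4,1)$, $r_k=(0,-2a)$ satisfies (5) and leads to $(0,-2a)$. By symmetry, $(0,-a)$ can be sent to $(-2a,0)$. For any even $m\ge2$, a run from $(-2^{-m},0)$ can therefore reach $(-1,0)$.

From there on take $V_k=\operatorname{diag}(-2,1)$ and $r_k=g_k/2$. Each step halves the distance to $(-3,0)$. Since $V_k$ is eventually constant, $M_1=0$ and (10) holds for every $k$. These runs start arbitrarily close to $0$ and converge to $(-3,0)$, so no single radius serves all runs.

The same function shows that $\theta<1$ is needed in Lemma 3.2. With $\eta_k=1/4$ and residuals $(0,-a)$ and $(-a,0)$ in turn, the run alternates between $(-a,0)$ and $(0,-a)$, and $\eta_k\|V_kV_{k-1}^{-1}\|=1$ for all $k\ge1$.
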